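\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\bar m}

\title{Adaptive Methods with Few Constraint Checks\\ for Utility Maximization under Many Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility maximization in a large network is a convex problem with one constraint for each of $m$ links. The adaptive mirror descent of Ivanova, Stonyakin, Pasechnyuk, Vorontsova and Gasnikov solves such problems in $\kappa^2$ iterations, where $\kappa=R/\eps$, $R$ bounds the distance to a solution and $\eps$ is the accuracy. An iteration may check every constraint, so the method makes up to $m\kappa^2$ checks. We reduce this number for arbitrary non-smooth convex constraints, with the same test and without knowing the Lipschitz constants. If the optimal value is given, a randomized algorithm needs $O(\kappa^2+m\kappa^{2/3})$ checks in expectation, and a deterministic one needs $O((\kappa^2+m\kappa)\log(m+1))$. For a Lipschitz objective, an unknown optimal value costs at most a factor $\log\kappa$, and the randomized algorithm still needs only $O(\kappa^2)$ checks when $m\le\kappa$. For minimizing the maximum of $m$ convex functions, the randomized estimate removes all logarithmic factors from the best previous one and meets the known lower bound. The deterministic estimate improves the previous one by a factor of order $\min\{m,\kappa\}/\log(m+1)$, and we prove that it is optimal up to its logarithm.
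\end{abstract}

\section{Introduction}

A communication network has to share the capacity of its links among many users. Following \citet{kelly}, the rates are chosen to maximize the total utility under one constraint per link. In the basic model these constraints are linear. They become non-smooth and convex when, for example, a link must carry its load in the worst of several failure scenarios. Checking whether a link is overloaded is then a computation or a measurement in its own right, and in a large network these checks make up most of the work.

Switching subgradient methods \citep{polyak67,bayandina} take a step along the objective when all constraints are nearly satisfied, and a step along a violated constraint otherwise. \citet{ivanova} proposed an adaptive version for network utility maximization. Their main theorem states that $\kappa^2$ iterations suffice, where $\kappa=R/\eps$, whatever the dimension and the number $m$ of constraints. This order cannot be improved even for one non-smooth constraint \citep{ny}. But a step along the objective is permitted only after all $m$ constraints have been checked, which gives $m\kappa^2$ checks in total. Stopping the scan at the first violated constraint (see, e.g., \citealp{alkousa}) does not change this worst case.

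Random sampling of constraints was studied by \citet{polyak01} and \citet{cotter}; see \citet{gladin} for a recent method of this kind. The closest work concerns the minimization of the maximum of $m$ convex functions with a known Lipschitz constant. \citet{carmon} proved that randomized methods need $\Omega(\kappa^2+m\kappa^{2/3})$ evaluations for this problem. Improving their algorithm, \citet{asi} attained this bound up to polylogarithmic factors by softmax smoothing, ball acceleration and multilevel Monte Carlo. For deterministic methods we know of no dimension-free estimate better than $m\kappa^2$, unless the functions are smooth or have extra structure, as in \citet{nesterov05}.

In this paper we give two algorithms, which improve the theorem of \citet{ivanova} and the estimates just mentioned; see Table~\ref{tab}. The result for the constrained problem with unknown optimal value is Theorem~\ref{th_main}. Our optimality statements concern general convex constraints. For linear constraints there are methods that use products with the whole matrix \citep{criado,kos,dk}, and we make no claim to improve on them.

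\begin{table}[h]
\centering
\caption{Order of the number of checks for minimizing $\max_j g_j$ (Corollary~\ref{cor_max} and Section~\ref{sect_low}).}
\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
 & deterministic & randomized\\ \hline
previous upper bound & $m\kappa^2$ & $(\kappa^2+m\kappa^{2/3})\,\mathrm{polylog}(m,\kappa)$\\ \hline
this paper & $(\kappa^2+m\kappa)\log(m+1)$ & $\kappa^2+m\kappa^{2/3}$\\ \hline
lower bound & $\kappa^2+m\kappa$ & $\kappa^2+m\kappa^{2/3}$\\ \hline
\end{tabular}
\end{table}

\section{Problem Statement}

Let $Q\subseteq\R^n$ be closed and convex, and let $f,g_1,\dots,g_m$ be convex on $Q$. We consider the problem
\begin{equation}\label{problem}
f^*=\min\{f(x):\ x\in Q,\ g_j(x)\le0,\ j=1,\dots,m\}.
\end{equation}
In the network problem, $Q=\R^n_+$ and $f=-U$, where $U(x)=\sum_k u_k(x_k)$ is the total utility. In the basic model $g_j(x)=\langle C_j,x\rangle-b_j$, where $C_j$ is a row of the binary routing matrix and $b_j>0$ is a capacity.

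All norms are Euclidean. The symbol $\nabla$ denotes a fixed choice of subgradients on $Q$, and $M_j=\sup_Q\|\nabla g_j\|<\infty$. The constants $M_j$ are not given to the algorithms. We are given $x^0\in Q$ and a number $R$ such that $\|x^0-x^*\|\le R$ for a solution $x^*$; in the notation of \citet{ivanova}, $R^2=2\Theta_0^2$. Fix $0<\eps\le R/2$ and put
\[
\kappa=R/\eps,\qquad \mm=m+1 .
\]
A \emph{check} is the computation of the value and a subgradient of one of the functions $f,g_1,\dots,g_m$ at one point of $Q$. We count checks. Auxiliary computations that do not involve these functions are assumed to be exact. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $v_f(y,x^*)=\langle\nabla f(y),y-x^*\rangle/\|\nabla f(y)\|$, with the value $0$ if $\nabla f(y)=0$. The theorem of \citet{ivanova} says that one of the first $\lceil\kappa^2\rceil$ iterates of their method satisfies $v_f\le\eps$ and $g_j\le\eps M_j$ for all $j$. The objective error guaranteed by $v_f\le\eps$ is
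\begin{equation}\label{omega}
\omega=\sup\{f(y)-f^*:\ y\in Q,\ v_f(y,x^*)\le\eps\}\ \ge 0 .
\end{equation}
If $\|\nabla f\|\le M_f$ on $Q$, then $\omega\le M_f\eps$ by the subgradient inequality. If $f$ is convex and finite on $\R^n$, then $\omega\le\max_{\|x-x^*\|\le\eps}f(x)-f^*$ \citep[Lemma~3.2.1]{nesterov18}. We state our estimates for the objective error in terms of $\omega$; we do not estimate $v_f$ at the output.

A point $x\in Q$ is called \emph{$\eps$-feasible} if $g_j(x)\le2\eps M_j$ for all $j$. A level $\phi\in\R\cup\{+\infty\}$ is called \emph{admissible} if $\phi\ge f^*+\omega$. We first look for an $\eps$-feasible point with $f\le\phi$, and then search for the level. If $f^*$ is known, no search is needed: we add $f-f^*\le0$ to the constraints and take $\phi=+\infty$.

\section{Adaptive Methods for Many Constraints}

Both algorithms rest on one observation. There is no need for a single point that passes all the tests. It is enough that each constraint accepts some points, and that the averages of these points for different constraints are close to each other.

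\subsection{Step for one constraint}

We treat the objective as constraint number $0$ and write $g_0=f$. A point $v\in Q$ \emph{passes test $j$} if
\[
g_j(v)\le\eps\|\nabla g_j(v)\|\quad(j\ge1),\qquad\qquad f(v)\le\phi\quad(j=0).
\]
For $j\ge1$ this is the test of \citet{ivanova}. Algorithm~\ref{alg_step} moves a point until it passes test $j$. It uses the outer approximation device of \citet{haugazeau}. The dual of the auxiliary problem in line~\ref{line_aux} has two variables.

\begin{algorithm}[h]
\caption{The step $T_j(y)$}\label{alg_step}
\begin{algorithmic}[1]
\Require $y\in\R^n$, $j\in\{0,\dots,m\}$
\State $v\gets$ the projection of $y$ onto $Q$
\While{$\|v-y\|\le5R$}
\State check $g_j$ at $v$; \textbf{if} $v$ passes test $j$ \textbf{then return} $v$
\State $u\gets\nabla g_j(v)/\|\nabla g_j(v)\|$ \Comment{fail if $\nabla g_j(v)=0$}
\State $H\gets\{x\in Q:\ \langle y-v,x-v\rangle\le0,\ \langle u,x-v\rangle\le-\eps\}$ \Comment{fail if $H=\emptyset$}
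\State $v\gets$ the projection of $y$ onto $H$ \label{line_aux}
\EndWhile
\State fail
\end{algorithmic}
\end{algorithm}

Put $D_j(y)=\|T_j(y)-y\|$, and $D_j(y)=5R$ if the step fails. In both cases $D_j(y)\le5R$.

\begin{lem}\label{lem_step}
\begin{enumerate}
\item[(a)] The step makes at most $1+D_j(y)^2/\eps^2$ checks.
\item[(b)] If $\phi$ is admissible and $\|y-x^*\|\le5R$, then the step does not fail, and $v=T_j(y)$ satisfies
\begin{equation}\label{firm}
\langle y-v,x^*-v\rangle\le0,\qquad \|v-x^*\|^2\le\|y-x^*\|^2-\|v-y\|^2 .
\end{equation}
\item[(c)] For $j=0,\dots,m$, let $\hat x_j$ be a convex combination of points that pass test $j$. If $\|\hat x_j-\hat x_0\|\le\eps$ for all $j$, then $\hat x_0$ is $\eps$-feasible and $f(\hat x_0)\le\phi$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $v^+$ be the point that follows $v$. The two inequalities defining $H$ give
\[
\|v^+-y\|^2\ge\|v-y\|^2+\|v^+-v\|^2\ge\|v-y\|^2+\eps^2 .
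\]
Hence the $k$-th check is made at a point $v$ with $(k-1)\eps^2\le\|v-y\|^2\le D_j(y)^2$.

(b) Suppose that $v$ does not pass the test. If $j\ge1$, then
\[
\langle\nabla g_j(v),x^*-v\rangle\le g_j(x^*)-g_j(v)<-\eps\|\nabla g_j(v)\| .
\]
If $j=0$, then $f(v)>f^*+\omega$, so $v_f(v,x^*)>\eps$ by \eqref{omega}. In both cases the subgradient is nonzero and $\langle u,x^*-v\rangle\le-\eps$.

The first inequality in \eqref{firm} holds for the initial $v$, because $x^*\in Q$. If it holds for a point $v$ that does not pass the test, then $x^*\in H$. So it also holds for the projection of $y$ onto $H$. The second inequality in \eqref{firm} is equivalent to the first. It shows that $\|v-y\|\le5R$ throughout, so the step does not fail.

(c) By convexity, $f(\hat x_0)\le\phi$ and $g_j(\hat x_j)\le\eps M_j$ for $j\ge1$. The function $g_j$ is $M_j$-Lipschitz on $Q$, so $g_j(\hat x_0)\le2\eps M_j$.
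\end{proof}

\subsection{First algorithm}

Algorithm~\ref{alg_rand} usually applies the step for one random constraint, as in \citet{polyak01}. With probability $1/\mm$ it instead measures all the distances $D_j$ at the current point; we call this a \emph{sweep}. Such a coin toss is familiar from loopless variance reduction \citep{kovalev}. Constraints with a large accumulated distance $E_j$ are sampled more often, in the spirit of \citet{clarkson}. A sweep that would change the weights too much is discarded. The resulting balance resembles the width reduction of \citet{ckmst}.

We use the polynomial weights of \citet{audibert}. Given $\rho>0$ and $E=(E_0,\dots,E_m)$, let $\tau(E)>\max_jE_j$ be the unique number for which
\begin{equation}\label{weights}
p_j(E)=\frac{\rho^2}{\mm\,(\tau(E)-E_j)^2},\qquad j=0,\dots,m,
\end{equation}
sum to one. Put $\pi_j(E)=\frac12\big(p_j(E)+1/\mm\big)$.

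The algorithm processes a decreasing list of $K$ levels. The case $K>1$ is used in Section~\ref{sect_level}. To \emph{give up} means to terminate, keeping the points recorded so far.

\begin{algorithm}[h]
\caption{Randomized method for many constraints}\label{alg_rand}
\begin{algorithmic}[1]
\Require $\eps$, $R$, $x^0$, levels $\phi_1>\dots>\phi_K$
\State $\rho\gets\eps(\kappa^2/K)^{1/3}$,\quad $x\gets x^0$,\quad $S\gets0$
\For{$l=1,\dots,K$}
\State $\phi\gets\phi_l$,\quad $E\gets0$,\quad $Y\gets0$,\quad $t\gets0$
\Repeat
\State toss a coin that shows heads with probability $1/\mm$
\If{tails} \Comment{ordinary step}
\State draw $j$ from $\pi(E)$ and compute $T_j(x)$; give up if the step fails
\State $S\gets S+D_j(x)^2$,\quad $x\gets T_j(x)$;\quad give up if $S>R^2$
\Else \Comment{sweep}
\State compute $T_j(x)$ for $j=0,\dots,m$; give up if a step fails
\If{$D_j(x)\le\frac12(\tau(E)-E_j)$ for all $j$} \Comment{the sweep is kept}
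\State $E_j\gets E_j+D_j(x)$ for all $j$,\quad $Y\gets Y+T_0(x)$,\quad $t\gets t+1$
\EndIf
\EndIf
\Until{$t\ge1$ and $\max_jE_j\le\eps t/2$}
\State record $\hat x^{\,l}=Y/t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem_weights}
Let $D^1,\dots,D^t$ be the vectors of distances in the first $t$ sweeps kept at some level, and let $p^1,\dots,p^t$ be the weights \eqref{weights} just before these sweeps. Then after these sweeps
\[
\max_jE_j\le2\rho+2\sum_{s=1}^t\langle p^s,D^s\rangle .
\]
\end{lem}

\begin{proof}
Define
\[
\Psi(E)=\min_{\tau>\max_jE_j}\Big\{\tau+\frac{\rho^2}{\mm}\sum_{j=0}^m\frac1{\tau-E_j}\Big\}.
\]
The minimum is attained at $\tau(E)$. We have $\Psi(0)=2\rho$ and $\Psi(E)\ge\max_jE_j$. Let $h_j=\tau(E)-E_j$. If $0\le D_j\le h_j/2$, then
\[
\frac1{h_j-D_j}-\frac1{h_j}\le\frac{2D_j}{h_j^2}.
\]
Taking $\tau=\tau(E)$ in the definition of $\Psi(E+D)$, we get $\Psi(E+D)\le\Psi(E)+2\langle p(E),D\rangle$. It remains to sum over the kept sweeps.
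\end{proof}

\begin{thm}\label{th_rand}
Every point $\hat x^{\,l}$ recorded by Algorithm~\ref{alg_rand} is $\eps$-feasible and satisfies $f(\hat x^{\,l})\le\phi_l$. The algorithm never gives up at an admissible level. It terminates almost surely, and the expected number of checks is
\[
O\big(\kappa^2+mK+m(K\kappa)^{2/3}\big).
\]
In particular, one level costs $O(\kappa^2+m\kappa^{2/3})$ checks.
\end{thm}

\begin{proof}
1) Let $\hat x_j$ be the mean of the points $T_j(x)$ over the $t$ sweeps kept at a completed level. Then $\hat x_0$ is the recorded point, and $\|\hat x_j-\hat x_0\|\le(E_j+E_0)/t\le\eps$. So Lemma~\ref{lem_step}(c) applies.

2) If $\phi_l$ is admissible, so are all earlier levels. By \eqref{firm} and induction, no step fails and $\|x-x^*\|^2+S\le R^2$ up to the end of level $l$. Hence the algorithm does not give up.

3) We compare sweeps with ordinary steps. Number the coin tosses by $k=1,2,\dots$. With $x$, $E$ and $\phi$ as they are just before toss $k$, put
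\[
V_k=\sum_{j=0}^m\pi_j(E)\,D_j(x)^2 .
\]
Put $V_k=0$ if the algorithm has already terminated. The number $V_k$ is determined before toss $k$.

The sum of $D_j(x)^2$ over all ordinary steps is at most $26R^2$. Indeed, the steps at which the algorithm does not give up contribute at most $R^2$, and the remaining step contributes at most $25R^2$. Taking expectations, we obtain
\[
\Big(1-\frac1{\mm}\Big)\sum_k\Ex V_k\le26R^2 .
\]
Let $W$ be the sum of $V_k$ over the tosses that lead to a sweep. Since $\mm\ge2$,
\begin{equation}\label{eq_W}
\mm\,\Ex W=\sum_k\Ex V_k\le52R^2 .
\end{equation}

4) We estimate the number $\Sigma$ of sweeps. At most one sweep contains a failed step. In any other sweep that is not kept, $D_j(x)>\frac12(\tau(E)-E_j)$ for some $j$. By \eqref{weights} this means $p_jD_j(x)^2>\rho^2/(4\mm)$, and so $V_k>\rho^2/(8\mm)$. There are at most $8\mm W/\rho^2$ such sweeps.

For a kept sweep, the inequalities $2D\le\eps/4+4D^2/\eps$ and $p_j\le2\pi_j$ give
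\[
2\langle p,D\rangle\le\frac\eps4+\frac{8V_k}{\eps}.
\]
Let $W_l$ be the part of $W$ that comes from level $l$. If level $l$ is not completed after $t\ge1$ kept sweeps, then Lemma~\ref{lem_weights} yields
\[
\frac{\eps t}2<\max_jE_j\le2\rho+\frac{\eps t}4+\frac{8W_l}\eps,
\qquad\text{that is,}\qquad t<\frac{8\rho}\eps+\frac{32W_l}{\eps^2}.
\]
Summing over the levels, we get
\begin{equation}\label{eq_Sigma}
\Sigma\le1+K\Big(1+\frac{8\rho}\eps\Big)+\Big(\frac{32}{\eps^2}+\frac{8\mm}{\rho^2}\Big)W .
\end{equation}

5) Each toss leads to a sweep with probability $1/\mm$. So the expected number of tosses is $\mm\,\Ex\Sigma$, which is finite. By Lemma~\ref{lem_step}(a), the ordinary steps make at most one check each and at most $26\kappa^2$ further checks in total. Since $\pi_j\ge1/(2\mm)$, a sweep at toss $k$ makes at most $\mm+2\mm V_k/\eps^2$ checks. By \eqref{eq_W} and \eqref{eq_Sigma}, the expected number of checks is at most
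\[
2\mm\,\Ex\Sigma+26\kappa^2+\frac{2\mm\,\Ex W}{\eps^2}
=O\Big(\kappa^2+mK+\frac{mK\rho}\eps+\frac{mR^2}{\rho^2}\Big).
\]
Finally, $K\rho/\eps=R^2/\rho^2=(K\kappa)^{2/3}$.
\end{proof}

\subsection{Second algorithm}

A deterministic method cannot infer from a sample that most constraints hold. Algorithm~\ref{alg_det} therefore visits the constraints in cyclic order, and different constraints accept different points. To bring their averages together, it keeps a vector $z_j$ for each constraint. This vector records the accumulated discrepancy and pushes the current point slightly in the direction that reduces it.

The vectors $z_j$ are updated by reflections, as in Peaceman--Rachford splitting \citep{lions}; see also the sequential splitting of \citet{malitsky}. The important feature here is that all constraints move one common point $x$. Thus a step of length $d$ for any single constraint lowers the potential below by $d^2$, and not by $d^2/m$. A constraint whose discrepancy becomes large is visited twice as many times from then on.

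Put
\begin{equation}\label{params}
k=\Big\lceil\frac\kappa{\mm}\Big\rceil,\qquad \theta=\frac1{k\mm},\qquad
P=\big\lceil9\kappa(1+\log_2\mm)\big\rceil,\qquad B=115\,k\mm P+3\kappa^2 .
\end{equation}

\begin{algorithm}[h]
\caption{Deterministic method for many constraints}\label{alg_det}
\begin{algorithmic}[1]
\Require $\eps$, $R$, $x^0$, level $\phi$. Give up if a step fails or more than $B$ checks are needed.
\State $x\gets x^0$;\quad $z_j\gets x^0$ and $k_j\gets k$ for $j=0,\dots,m$
\For{$t=1,\dots,P$}
\For{$j=0,\dots,m$}
\State do $k_j$ times: $x\gets T_j\big((x+\theta z_j)/(1+\theta)\big)$ \label{line_visit}
\State $y_j^t\gets$ the mean of the $k_j$ points just obtained;\quad $z_j\gets2y_j^t-z_j$ \label{line_mean}
\EndFor
\State $r^t\gets\big(x+\theta\sum_jk_jz_j\big)\big/\big(1+\theta\sum_jk_j\big)$;\quad $x\gets r^t$;\quad $z_j\gets2r^t-z_j$ for all $j$ \label{line_ref}
\State for every $j$ with $\|z_j-x^0\|>4R$:\quad $z_j\gets x^0$,\quad $k_j\gets2k_j$ \Comment{reset}
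\EndFor
\State $\hat x_j\gets\frac1P\sum_{t=1}^Py_j^t$ for $j=0,\dots,m$
\State \textbf{if} $\max_j\|\hat x_j-\hat x_0\|\le\eps$ \textbf{then return} $\hat x_0$ \textbf{else} give up
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th_det}
Algorithm~\ref{alg_det} makes $O\big((\kappa^2+m\kappa)\log(m+1)\big)$ checks. If it returns a point, this point is $\eps$-feasible and satisfies $f\le\phi$. If $\phi$ is admissible, the algorithm does not give up.
\end{thm}

\begin{proof}
The first claim follows from \eqref{params}, since $k\mm\le\kappa+\mm$. The second follows from Lemma~\ref{lem_step}(c). Let $\phi$ be admissible. We analyze the run without the limit $B$ and show at the end that the limit is respected. Consider the potential
\[
\Phi=\|x-x^*\|^2+\frac\theta2\sum_{j=0}^mk_j\|z_j-x^*\|^2 .
\]
Initially $\Phi\le\frac32R^2$. For the analysis, regard $z_j$ as $k_j$ equal copies, each with weight $\theta/2$. When a step in line~\ref{line_visit} produces a point $x'$, replace one unused copy by $2x'-z_j$. Line~\ref{line_mean} then replaces all the copies by their mean, which does not increase $\Phi$ by convexity.

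We prove by induction that $\Phi$ never increases. In particular,
\begin{equation}\label{eq_near}
\|x-x^*\|\le\tfrac54R\quad\text{at all times.}
\end{equation}
We use the identities
\begin{align}
\|x'-x^*\|^2-\|x-x^*\|^2&=2\langle x'-x,x'-x^*\rangle-\|x'-x\|^2,\label{id1}\\
\|2x'-z-x^*\|^2-\|z-x^*\|^2&=4\langle x'-z,x'-x^*\rangle.\label{id2}
\end{align}

1) Consider a step in line~\ref{line_visit}, with $y=(x+\theta z_j)/(1+\theta)$. The vector $z_j$ has not changed since the start of the pass, so $\|z_j-x^0\|\le4R$ and $\|z_j-x^*\|\le5R$. Together with \eqref{eq_near} this gives $\|y-x^*\|\le5R$. By Lemma~\ref{lem_step}(b), the step does not fail. Let $x'=T_j(y)$. By \eqref{id1} and \eqref{id2}, the change of $\Phi$ equals
\[
2\langle x'-x+\theta(x'-z_j),\,x'-x^*\rangle-\|x'-x\|^2
=2(1+\theta)\langle x'-y,x'-x^*\rangle-\|x'-x\|^2 .
\]
By \eqref{firm}, this is at most $-\|x'-x\|^2$.

2) In line~\ref{line_ref} we have $r^t-x+\theta\sum_jk_j(r^t-z_j)=0$. By the same identities, $\Phi$ changes by $-\|r^t-x\|^2$.

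3) Just before a reset of constraint $j$ we have $\|z_j-x^*\|>3R$. The reset increases $\sum_ik_i$ by $k_j$ and changes $\Phi$ by at most
\[
\frac\theta2\big(2k_jR^2-9k_jR^2\big)=-\frac72\,\theta k_jR^2 .
\]
This completes the induction. Since $\Phi\ge0$, all resets together increase $\sum_ik_i$ by at most $3/(7\theta)=\frac37k\mm$. Hence at all times
\begin{equation}\label{eq_counts}
\sum_jk_j\le\tfrac{10}7k\mm,\qquad k_j\le k+\tfrac37k\mm\le k\mm .
\end{equation}
In particular, each constraint is reset at most $\log_2\mm$ times.

4) In pass $t$, the two reflections together add $2(r^t-y_j^t)$ to $z_j$. By \eqref{eq_near}, this vector has norm at most $5R$. So $\|z_j-x^0\|\le9R$ after line~\ref{line_ref}.

The resets of constraint $j$ divide the passes into at most $1+\log_2\mm$ intervals, and each interval starts with $z_j=x^0$. The sum of $r^t-y_j^t$ over an interval is half of the total displacement of $z_j$ before the next reset, so its norm is at most $\frac92R$. Therefore
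\[
\Big\|\hat x_j-\frac1P\sum_{t=1}^Pr^t\Big\|\le\frac{9R(1+\log_2\mm)}{2P}\le\frac\eps2,\qquad j=0,\dots,m,
\]
and the condition in the last line of the algorithm holds.

5) In the notation of part 1), $\|y-x\|\le\theta\|z_j-x\|\le\frac{25}4\eps$, because $\theta\le1/\kappa$. By Lemma~\ref{lem_step}(a), the step makes at most
\[
1+\frac{2\|y-x\|^2+2\|x'-x\|^2}{\eps^2}\le80+\frac{2\|x'-x\|^2}{\eps^2}
\]
checks. By part 1), the sum of $\|x'-x\|^2$ over all steps is at most $\frac32R^2$. By \eqref{eq_counts}, there are at most $\frac{10}7k\mm P$ steps. So the total number of checks is at most $\frac{800}7k\mm P+3\kappa^2\le B$.
\end{proof}

In Theorems~\ref{th_rand} and~\ref{th_det}, the point $x^*$ was used only to show that the algorithms do not give up. The cost estimates and the properties of the output hold even if the constraints are inconsistent. This allows us to minimize the max-type function.

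\begin{cor}\label{cor_max}
Let $M_j\le1$ for all $j$, and let $g=\max_{1\le j\le m}g_j$ attain its minimum $g^*$ on $Q$ within distance $R$ of $x^0$. A point $\hat x\in Q$ with $g(\hat x)\le g^*+\eps$ can be found with certainty in $O(\kappa^2+m\kappa^{2/3})$ expected checks. It can be found deterministically in $O((\kappa^2+m\kappa)\log(m+1))$ checks.
\end{cor}

\begin{proof}
We maintain a point $\hat x$ and numbers $a$, $d$ with $a\le g^*$ and $g(\hat x)\le a+d$. Initially $\hat x=x^0$, $a=g(x^0)-R$ and $d=R$.

While $d>\eps$, put $\gamma=a+d/2$. Run either algorithm for the constraints $g_j-\gamma\le0$, with $f=0$, the single level $+\infty$ and accuracy $d/8$. If it produces a point, then $g\le\gamma+d/4=a+3d/4$ at this point, and we take it as $\hat x$. If it gives up, then the minimizer of $g$ violates the constraints, so $g^*>\gamma$, and we put $a=\gamma$. In both cases we may replace $d$ by $3d/4$.

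The accuracies decrease geometrically and stay above $\eps/8$. Hence the cost estimates sum to the stated bounds.
\end{proof}

\subsection{Unknown optimal value}\label{sect_level}

We now return to problem \eqref{problem}. As in level methods \citep{lnn}, we search for the optimal value.

Suppose that we have a number $a\le f^*$ and an $\eps$-feasible point $x^{\rm in}$. Put $\Delta=f(x^{\rm in})-a$. If $\Delta\le0$, we return $x^{\rm in}$. Otherwise put $\hat x=x^{\rm in}$ and $b=f(x^{\rm in})$, and fix an integer $q\ge2$.

One \emph{phase} runs Algorithm~\ref{alg_rand} with the levels $\phi_l=b-l(b-a)/q$, $l=1,\dots,q-1$. The last recorded point, if there is one, becomes $\hat x$. If the algorithm gives up at level $l$, we replace $[a,b]$ by $[\phi_l,\phi_{l-1}]$, where $\phi_0=b$. Otherwise we replace it by $[a,\phi_{q-1}]$. For $q=2$ there is only one level, and Algorithm~\ref{alg_det} can be used instead.

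\begin{lem}\label{lem_level}
After $c$ phases, the point $\hat x$ is $\eps$-feasible and $f(\hat x)-f^*\le\omega+\Delta q^{-c}$.
\end{lem}

\begin{proof}
By Theorems~\ref{th_rand} and~\ref{th_det}, a level at which an algorithm gives up is smaller than $f^*+\omega$. So each phase preserves three properties: $\hat x$ is $\eps$-feasible, $f(\hat x)\le b$, and $a\le f^*+\omega$. Each phase also divides $b-a$ by $q$.
\end{proof}

\begin{thm}\label{th_main}
Let $\|\nabla f\|\le M_f$ on $Q$. Without knowledge of $f^*,M_f,M_1,\dots,M_m$, one can find a point $\hat x\in Q$ with
\begin{equation}\label{eq_main}
f(\hat x)-f^*\le\eps M_f,\qquad g_j(\hat x)\le\eps M_j,\quad j=1,\dots,m,
\end{equation}
in either of the following ways.
\begin{enumerate}
\item[(a)] For any integer $c\ge1$, by a randomized method whose output always satisfies \eqref{eq_main} and whose expected number of checks is
\[
O\Big(c\big(\kappa^2+m\kappa^{\frac23(1+\frac1c)}\big)\Big).
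\]
This is $O(\kappa^2+m\kappa)$ for $c=2$, and $O((\kappa^2+m\kappa^{2/3})\log\kappa)$ for $c=\lceil\log_2\kappa\rceil$.
\item[(b)] By a deterministic method with $O\big((\kappa^2+m\kappa)\log(m+1)\log\kappa\big)$ checks.
\end{enumerate}
\end{thm}

\begin{proof}
Take $a=f(x^0)-R\|\nabla f(x^0)\|$. Then $a\le f^*$. Obtain $x^{\rm in}$ from one run of Algorithm~\ref{alg_rand} or~\ref{alg_det} with the admissible level $+\infty$. The point $x^{\rm in}$ is a mean of points within $\frac54R$ of $x^*$. For Algorithm~\ref{alg_rand} this follows from \eqref{firm} and part 2) of the proof of Theorem~\ref{th_rand}; for Algorithm~\ref{alg_det} it follows from \eqref{eq_near}. Hence $\|x^{\rm in}-x^0\|\le\frac94R$ and $\Delta\le4M_fR$.

In case (a), run $c$ phases with $q=\lceil\kappa^{1/c}\rceil$. Then $2\le q\le2\kappa^{1/c}$, and by Theorem~\ref{th_rand} each phase costs $O(\kappa^2+m\kappa^{\frac23(1+\frac1c)})$ expected checks. In case (b), run $c=\lceil\log_2\kappa\rceil$ phases with $q=2$ and apply Theorem~\ref{th_det}.

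In both cases $q^c\ge\kappa$. By Lemma~\ref{lem_level} and the inequality $\omega\le M_f\eps$, we get $f(\hat x)-f^*\le5\eps M_f$ and $g_j(\hat x)\le2\eps M_j$. It remains to replace $\eps$ by $\eps/5$.
\end{proof}

The estimates \eqref{eq_main} are those that the method of \citet{ivanova} attains with up to $m\kappa^2$ checks. If $m\le\kappa^{4/3-\delta}$ for a fixed $\delta>0$, part (a) with a constant $c=c(\delta)$ attains them with a constant multiple of $\kappa^2$ checks. This is the cost of a problem with a single constraint.

\subsection{Logarithmic utility functions}

Let $U(x)=\sum_k\log x_k$ and $g_j(x)=\langle C_j,x\rangle-b_j$, and assume that every user is routed through at least one link. For this objective, which is not Lipschitz, \citet{ivanova} move the boundary of the feasible set away from zero and take $R^2/\eps^4$ iterations. We can keep the feasible set unchanged.

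For finite $\phi$, let $T_0(y)$ be the projection of $y$ onto the closed convex set $\{x>0:\ U(x)\ge-\phi\}$. If $y$ is outside this set, the projection has coordinates
\[
x_k=\tfrac12\Big(y_k+\sqrt{y_k^2+4\lambda}\Big),
\]
where the number $\lambda>0$ is determined by $U(x)=-\phi$. We count this operation as one check, and declare failure if $\|T_0(y)-y\|>5R$. Then Lemma~\ref{lem_step} holds with every finite $\phi\ge f^*$ regarded as admissible. So Theorems~\ref{th_rand} and~\ref{th_det} and Lemma~\ref{lem_level} hold with $\omega$ replaced by $0$.

\begin{cor}
Let $\Delta=n\log(n\max_jb_j/\min_jb_j)$. A point $\hat x>0$ with
\[
U(x^*)-U(\hat x)\le\eps,\qquad\langle C_j,\hat x\rangle-b_j\le2\eps\|C_j\|,\quad j=1,\dots,m,
\]
can be found in $O\big((\kappa^2+m\kappa^{2/3})\log(2+\Delta/\eps)\big)$ expected checks, or deterministically in $O\big((\kappa^2+m\kappa)\log(m+1)\log(2+\Delta/\eps)\big)$ checks.
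\end{cor}

\begin{proof}
The point $x^{\rm in}$ with all coordinates equal to $\min_jb_j/n$ is feasible. Since $x_k^*\le\max_jb_j$, the number $a=-n\log\max_jb_j$ satisfies $a\le f^*$. Moreover, $f(x^{\rm in})-a=\Delta$. Apply Lemma~\ref{lem_level} with $q=2$ and $c=\lceil\log_2(2+\Delta/\eps)\rceil$.
\end{proof}

\section{Lower Bounds}\label{sect_low}

In sufficiently large dimension, $\Omega(\kappa^2)$ checks are needed to minimize a single convex $1$-Lipschitz function on a ball of radius $R$ with accuracy $\eps$ \citep{ny}. For the maximum of $m$ such functions, every randomized method that succeeds with constant probability needs $\Omega(\kappa^2+m\kappa^{2/3})$ checks \citep{carmon}. Hence the randomized estimate of Corollary~\ref{cor_max} is optimal up to a constant factor.

We now show that deterministic methods need $\Omega(m\kappa)$ checks. The proof adapts the resisting oracle that \citet{ws} constructed for finite sums.

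\begin{thm}\label{th_low}
Let $m\ge2$, $N\ge1$, $n\ge N(m+1)$, $Q=\R^n$, $x^0=0$ and $f=0$. For every deterministic method that makes at most $N\lfloor m/2\rfloor$ checks, there are nonnegative convex $1$-Lipschitz functions $g_1,\dots,g_m$ that vanish at a common point of norm $R$, and for which the output $\hat x$ of the method satisfies
\[
\max_jg_j(\hat x)>\frac R{3N}.
\]
\end{thm}

\begin{proof}
1) For orthonormal vectors $e_1,\dots,e_N$, put $\xi_t(x)=\langle e_t,x\rangle$ and $\xi_0(x)\equiv R/\sqrt N$. For sets $I_j\subseteq\{1,\dots,N\}$, put
\[
g_j(x)=\frac12\Big(\sum_{t\in I_j}\big(\xi_{t-1}(x)-\xi_t(x)\big)^2\Big)^{1/2}.
\]
These functions are convex and $1$-Lipschitz, and they vanish at $x^*=\frac R{\sqrt N}\sum_te_t$. As the subgradient we take the gradient where $g_j>0$, and zero where $g_j=0$.

2) We may assume that the method makes exactly $N\lfloor m/2\rfloor$ checks. Divide them into $N$ rounds of $\lfloor m/2\rfloor$ checks. At the end of round $t$, put $t$ into $I_j$ if and only if constraint $j$ was not checked in this round. Then choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to all points checked so far. For $t=N$, choose it orthogonal to $\hat x$ as well. The dimension is large enough for these choices.

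A check of $g_j$ at a point $x$ in round $t$ is answered using only the terms with index $s<t$, which are already defined. This answer agrees with the final function $g_j$. Indeed, the term $s=t$ is absent from $g_j$. For $s>t$ we have $\xi_{s-1}(x)=\xi_s(x)=0$, so the term $s$ affects neither the value nor the subgradient.

3) Each $t$ belongs to at least $m/2$ of the sets $I_j$, and $\xi_N(\hat x)=0$. By the Cauchy--Schwarz inequality,
\[
\frac1m\sum_{j=1}^mg_j(\hat x)^2\ge\frac18\sum_{t=1}^N\big(\xi_{t-1}(\hat x)-\xi_t(\hat x)\big)^2\ge\frac{\xi_0^2}{8N}=\frac{R^2}{8N^2}.\qedhere
\]
\end{proof}

Taking $N=\lfloor\kappa/3\rfloor$ for $\kappa\ge3$, and recalling the bound for one function, we see that deterministic methods need $\Omega(\kappa^2+m\kappa)$ checks. So Theorem~\ref{th_det} is optimal up to the factor $\log(m+1)$, and the term $m\kappa^{2/3}$ cannot be reached without randomization.

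\section{Conclusion}

The product $m\kappa^2$ in the cost of adaptive mirror descent can be replaced by a sum. Randomized methods need $\Theta(\kappa^2+m\kappa^{2/3})$ checks to minimize the maximum of $m$ convex Lipschitz functions. Deterministic methods need order $\kappa^2+m\kappa$ checks, up to a factor $\log(m+1)$. The same estimates hold for the constrained problem, at the price of at most a factor $\log\kappa$ for the unknown optimal value. We do not know whether these two logarithmic factors are necessary.

Both algorithms use only the outcome of a test and the direction of a subgradient. They therefore also apply to $m$ convex sets given by separation oracles. If the intersection of the sets contains a ball of radius $\eps$ centered in $Q$ within distance $R$ of $x^0$, every separating hyperplane supplies the inequality $\langle u,x^*-v\rangle\le-\eps$ used in Lemma~\ref{lem_step}, with $x^*$ the center. The algorithms then find a point within distance $\eps$ of every set at the same cost.

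Algorithm~\ref{alg_rand} stores $O(n+m)$ numbers, while Algorithm~\ref{alg_det} stores $O(mn)$. It remains open whether the deterministic estimate can be attained with less memory. The results of this paper are theoretical, and we report no numerical experiments.

\begin{thebibliography}{99}\small

\bibitem[Alkousa(2026)]{alkousa}
Alkousa, M. (2026). Mirror descent methods for quasar convex optimization problems with non-smooth inequality constraints. arXiv:2607.22551.

\bibitem[Asi et~al.(2021)]{asi}
Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Stochastic bias-reduced gradient methods. In \emph{NeurIPS}.

\bibitem[Audibert and Bubeck(2009)]{audibert}
Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In \emph{COLT}.

\bibitem[Bayandina et~al.(2018)]{bayandina}
Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., and Titov, A. (2018). Mirror descent and convex optimization problems with non-smooth inequality constraints. In \emph{Large-Scale and Distributed Optimization}. Springer.

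\bibitem[Carmon et~al.(2021)]{carmon}
Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. In \emph{COLT}.

\bibitem[Christiano et~al.(2011)]{ckmst}
Christiano, P., Kelner, J., Madry, A., Spielman, D., and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{STOC}.

\bibitem[Clarkson(1995)]{clarkson}
Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 488--499.

\bibitem[Cotter et~al.(2016)]{cotter}
Cotter, A., Gupta, M., and Pfeifer, J. (2016). A light touch for heavily constrained SGD. In \emph{COLT}.

\bibitem[Criado et~al.(2021)]{criado}
Criado, F., Mart\'inez-Rubio, D., and Pokutta, S. (2021). Fast algorithms for packing proportional fairness and its dual. arXiv:2109.03678.

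\bibitem[Diakonikolas and Kornowski(2026)]{dk}
Diakonikolas, J. and Kornowski, G. (2026). Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

\bibitem[Gladin et~al.(2026)]{gladin}
Gladin, E., Popova, A., and Babinskii, G. (2026). Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872.

\bibitem[Haugazeau(1968)]{haugazeau}
Haugazeau, Y. (1968). \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}. Thesis, Universit\'e de Paris.

\bibitem[Ivanova et~al.(2019)]{ivanova}
Ivanova, A., Stonyakin, F., Pasechnyuk, D., Vorontsova, E., and Gasnikov, A. (2019). Adaptive mirror descent for the network utility maximization problem. arXiv preprint, November 2019.

\bibitem[Karmarkar et~al.(2026)]{kos}
Karmarkar, I., O'Carroll, L., and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

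\bibitem[Kelly et~al.(1998)]{kelly}
Kelly, F., Maulloo, A., and Tan, D. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society}, 49(3), 237--252.

\bibitem[Kovalev et~al.(2020)]{kovalev}
Kovalev, D., Horv\'ath, S., and Richt\'arik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}.

\bibitem[Lemar\'echal et~al.(1995)]{lnn}
Lemar\'echal, C., Nemirovskii, A., and Nesterov, Yu. (1995). New variants of bundle methods. \emph{Mathematical Programming}, 69, 111--147.

\bibitem[Lions and Mercier(1979)]{lions}
Lions, P.-L. and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM Journal on Numerical Analysis}, 16(6), 964--979.

\bibitem[Malitsky and Tam(2023)]{malitsky}
Malitsky, Y. and Tam, M. (2023). Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Mathematical Programming}, 201, 231--262.

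\bibitem[Nemirovsky and Yudin(1983)]{ny}
Nemirovsky, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Nesterov(2005)]{nesterov05}
Nesterov, Yu. (2005). Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 127--152.

\bibitem[Nesterov(2018)]{nesterov18}
Nesterov, Yu. (2018). \emph{Lectures on Convex Optimization}. Springer.

\bibitem[Polyak(1967)]{polyak67}
Polyak, B. (1967). A general method for solving extremum problems. \emph{Soviet Mathematics Doklady}, 8, 593--597.

\bibitem[Polyak(2001)]{polyak01}
Polyak, B. (2001). Random algorithms for solving convex inequalities. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier.

\bibitem[Woodworth and Srebro(2016)]{ws}
Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}.

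\end{thebibliography}
\end{document}
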